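\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Om}{\Omega}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\dist}{\stackrel{\mathrm{dist}}{\longrightarrow}}

\begin{document}

\title[A short proof of the $q$-Hermite limit theorem]{A short proof of the $q$-Hermite limit theorem for weighted distance $k$-graphs of hypercubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

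\begin{abstract}
Lee and Obata weighted the distance $k$-graph of the $n$-cube by means of independent random commutation signs of mean $q\in[-1,1]$. They showed that, for fixed $k$ and almost every choice of signs, the rescaled adjacency matrix converges in moments to the $k$-th $q$-Hermite polynomial of a $q$-gaussian. We give a short proof of their theorem, joint convergence included, which needs no central limit theorem, no hypercontractivity and no $L^p$-estimates.
\end{abstract}

\maketitle

\section{Introduction}

Orthogonal polynomials govern the limiting spectra of many growing graphs, see \cite{HO07}. For the distance $k$-graph of the $n$-cube, Obata \cite{Ob12} found that the rescaled spectral distribution tends to the law of the $k$-th Hermite polynomial of a standard gaussian. Lee and Obata \cite[Theorem 4.1]{LO12} obtained a $q$-deformation of this result. Let $\gamma_1,\dots,\gamma_n$ be the baby gaussians, each pair of which independently commutes or anticommutes, with probabilities $\frac{1+q}{2}$ and $\frac{1-q}{2}$. The matrix
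\[
X_{n,k}=n^{-k/2}\sum_{i_1,\dots,i_k\ \text{distinct}}\gamma_{i_1}\cdots\gamma_{i_k}
\]
is a weighted adjacency matrix of the distance $k$-graph. Their theorem says that almost surely, as $n\to\infty$, the $X_{n,k}$ and certain companions $Y_{n,k}$ converge jointly in moments to the variables $H^q_k(G_q)$. Here $H^q_k$ is the $q$-Hermite polynomial and $G_q$ is the $q$-gaussian of Bo\.zejko and Speicher \cite{BS91}.

The proof in \cite{LO12} takes the case $k=1$ from Speicher's central limit theorem \cite{Sp92} and continues by induction along a three-term recurrence. The errors are controlled in non-commutative $L^p$-spaces, by Biane's hypercontractivity theorem \cite{Bi97}, the convergence of moments in the classical central limit theorem, and a replacement lemma based on H\"older's inequality. Two later works are closely related. Hibino, Lee and Obata \cite{HLO13} treat Cartesian powers of any finite connected graph, a commutative setting, by combining a recurrence and a counting estimate with the central limit theorem and a replacement lemma. Junge and Zeng \cite{JZ24}, following Biane, construct the Wick words of mixed $q$-gaussians in an ultraproduct of spin models, using Speicher's theorem and non-commutative martingale inequalities.

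In this note we prove the theorem of Lee and Obata, for all $-1\le q\le 1$, with no outside input except Hoeffding's inequality and the Borel--Cantelli lemma. We keep their recurrence, which we derive again in a few lines, and make two changes. First, we measure a normalized sum of words in the $\gamma_i$ by its \emph{largest coefficient}, without reducing the words. This quantity is multiplicative and controls the trace, so the error terms form an ideal that can be discarded once and for all. This replaces the whole $L^p$ analysis. Second, we identify the limit from the fact that $X_{n,k}$ and $H^q_k(G_q)$ both have mean zero for $k\ge1$. No crossings of partitions are counted, and the case of Speicher's theorem used in \cite{LO12} becomes a consequence.

The second device is borrowed from random matrix theory, where limit laws are recognized by the traces of their orthogonal polynomials. See Sodin \cite{So07}, and McKay \cite{Mc81} and Bai and Yin \cite{BY93} for earlier uses of such recurrences. The count behind our trace bound is the usual first step of the moment method, as in \cite{Sp92,HLO13}, and calculating modulo negligible sequences is an elementary version of working in an ultraproduct. Our contribution is the observation that, with coefficients estimated uniformly, these simple ingredients give the entire theorem.

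Section \ref{sec-prelim} fixes the notation. Section \ref{sec-cube} describes the matrix model and the ideal of negligible sequences, and Section \ref{sec-main} contains the theorem and its proof.

\section{Preliminaries}\label{sec-prelim}

\subsection{Convergence in distribution}

Let $a_{n,1},\dots,a_{n,m}$ belong to a unital $*$-algebra with a state $\varphi_n$, and let $a_1,\dots,a_m$ belong to one with a state $\varphi$. As in \cite{LO12}, the notation
$(a_{n,1},\dots,a_{n,m})\dist(a_1,\dots,a_m)$
stands for convergence of all mixed moments:
\[
\lim_{n\to\infty}\varphi_n\big(P(a_{n,1},\dots,a_{n,m})\big)=\varphi\big(P(a_1,\dots,a_m)\big)
\]
for every non-commutative polynomial $P$.

\subsection{The $q$-gaussian and the $q$-Hermite polynomials}

Fix $-1\le q\le1$ and put $[k]_q=1+q+\dots+q^{k-1}$ for $k\ge1$. The $q$-Hermite polynomials are defined by
\begin{equation}\label{eq-hermite}
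H^q_0(x)=1,\quad H^q_1(x)=x,\quad H^q_{k+1}(x)=xH^q_k(x)-[k]_qH^q_{k-1}(x)\quad(k\ge1).
\end{equation}
Since $H^q_k$ is monic of degree $k$, they form a basis of $\mathbb{C}[x]$.

The $q$-gaussian is $G_q=\ell+\ell^*$, where $\ell$ is the creation operator of a unit vector on the $q$-Fock space, and its moments are taken in the vacuum state $\varphi_q=\la\,\cdot\,\Om,\Om\ra$, see \cite{BS91}. We let it act on the span of the vectors $e_k=\ell^k\Om$, so that its unboundedness at $q=1$ plays no role. These vectors are mutually orthogonal, and
\[
G_qe_0=e_1,\qquad G_qe_k=e_{k+1}+[k]_qe_{k-1}\quad(k\ge1).
\]
Comparison with \eqref{eq-hermite} gives $H^q_k(G_q)\Om=e_k$, and hence the only property of $G_q$ that we need:
\begin{equation}\label{eq-mean-H}
\varphi_q\big(H^q_k(G_q)\big)=\delta_{k,0}\qquad(k\ge0).
\end{equation}

\subsection{Random signs and Hoeffding's inequality}\label{sec-signs}

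A \emph{choice of signs} is a family $\eps(i,j)=\eps(j,i)\in\{\pm1\}$, indexed by pairs of distinct positive integers. The phrase ``almost every $\eps$'' refers to the law under which the $\eps(i,j)$ with $i<j$ are independent and $\Prob(\eps(i,j)=\pm1)=\frac{1\pm q}{2}$. Each sign then has mean $q$.

Hoeffding's inequality \cite[Theorem 2]{Ho63} states that independent random variables $W_1,\dots,W_N$ with values in $[-c,c]$ satisfy
\begin{equation}\label{eq-hoeffding}
\Prob\Big(\Big|\sum_{j=1}^N(W_j-\E W_j)\Big|\ge t\Big)\le 2\exp\Big(-\frac{t^2}{2Nc^2}\Big)\qquad(t>0).
\end{equation}

\section{The baby Fock model and closed walks on the hypercube}\label{sec-cube}

In this section $\eps$ is any choice of signs. Let $I_n=\{1,\dots,n\}$. For a vertex $\br=(r_1,\dots,r_n)\in\{0,1\}^n$ of the $n$-cube, let $\br^{(i)}$ be the vertex obtained by flipping the $i$-th coordinate. The baby gaussians are the matrices on $\ell^2(\{0,1\}^n)$ given by
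\[
\gamma_i\delta_{\br}=\Big(\prod_{j<i}\eps(i,j)^{r_j}\Big)\,\delta_{\br^{(i)}}\qquad(i\in I_n),
\]
and the vacuum state is $\tau_n=\la\,\cdot\,\delta_{\mathbf 0},\delta_{\mathbf 0}\ra$. This is the model of \cite{Bi97,LO12}, with $\delta_\br$ written for the basis vector $x_1^{r_1}\cdots x_n^{r_n}$. The definition gives
\begin{equation}\label{eq-relations}
\gamma_i^*=\gamma_i,\qquad\gamma_i^2=1,\qquad\gamma_i\gamma_j=\eps(i,j)\gamma_j\gamma_i\quad(i\ne j).
\end{equation}

For $\bi=(i_1,\dots,i_d)\in I_n^d$ put $\gamma_\bi=\gamma_{i_1}\cdots\gamma_{i_d}$, the empty word being $1$. Call $\bi$ \emph{closed} if each index occurs in it an even number of times, that is, if flipping these coordinates in turn traces a closed walk on the cube. If $\bi$ is closed, then $\gamma_\bi=\pm1$ by \eqref{eq-relations}. Otherwise $\gamma_\bi$ has zero diagonal, so $\tau_n(\gamma_\bi)=0$. In particular $\tau_n$ is the normalized trace on the algebra generated by the $\gamma_i$.

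Let $D_{n,k}\subseteq I_n^k$ be the set of tuples with distinct entries, and put
\[
X_{n,k}=n^{-k/2}\sum_{\bi\in D_{n,k}}\gamma_\bi\quad(k\ge1),\qquad X_{n,0}=1.
\]
This is a real symmetric matrix whose non-zero entries join vertices at distance exactly $k$. Thus $n^{k/2}X_{n,k}/k!$ is the adjacency matrix of a weighted graph on the distance $k$-graph of the cube, and
\begin{equation}\label{eq-mean-X}
\tau_n(X_{n,k})=\delta_{k,0}\qquad(k\ge0).
\end{equation}

More generally, for $d\ge0$ and $f:I_n^d\to\mathbb{C}$ we put
\[
S_n(f)=n^{-d/2}\sum_{\bi\in I_n^d}f(\bi)\gamma_\bi,\qquad \norm{f}_\infty=\max_{\bi}\abs{f(\bi)}.
\]
Repeated indices are allowed here, so multiplication is just concatenation. Writing $(f\otimes g)(\bi,\bj)=f(\bi)g(\bj)$, we have
\begin{equation}\label{eq-product}
S_n(f)S_n(g)=S_n(f\otimes g),\qquad\norm{f\otimes g}_\infty=\norm{f}_\infty\norm{g}_\infty.
\end{equation}

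\begin{lem}\label{lem-count}
For every $f:I_n^d\to\mathbb{C}$ we have $\abs{\tau_n(S_n(f))}\le d!\,\norm{f}_\infty$.
\end{lem}

\begin{proof}
Only closed tuples contribute, each at most $n^{-d/2}\norm{f}_\infty$ in modulus. The $d$ positions of a closed tuple can be split into pairs carrying equal indices. There are at most $d!$ pairings, and each is compatible with $n^{d/2}$ tuples.
\end{proof}

Consider sequences $(S_n(f_n))_{n\ge1}$, where $f_n:I_n^d\to\mathbb{C}$ and $d$ is arbitrary but independent of $n$. Let $\B$ be the linear span of those with $\sup_n\norm{f_n}_\infty<\infty$, and let $\N$ be the linear span of those with $\norm{f_n}_\infty\to0$. By \eqref{eq-product}, $\B$ is a unital algebra and $\N$ is a two-sided ideal in it. For sequences in $\B$ we write $a_n\equiv b_n$ if $(a_n-b_n)_n\in\N$. Such congruences can be added and multiplied, and by Lemma \ref{lem-count}
\begin{equation}\label{eq-null}
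a_n\equiv b_n\quad\Longrightarrow\quad\tau_n(a_n)-\tau_n(b_n)\to0.
\end{equation}

\section{Weighted distance $k$-graphs and $q$-Hermite polynomials}\label{sec-main}

Following \cite{LO12}, for $k\ge0$ and $\bi\in D_{n,k}$ we set
\[
Z_{n,k}(\bi)=\frac1n\sum_{j\in I_n\setminus\{i_1,\dots,i_k\}}W_j(\bi),\qquad
W_j(\bi)=\sum_{l=0}^{k}\ \prod_{m=l+1}^{k}\eps(j,i_m),
\]
where an empty product equals $1$. We extend $Z_{n,k}$ by zero to $I_n^k$ and define
\[
Y_{n,k}=[k+1]_q^{-1}S_n(Z_{n,k}).
\]
When $q=-1$ and $k$ is odd this formula reads $0/0$, and we put $Y_{n,k}=X_{n,k}$.

In this notation the recurrence of Lee and Obata is
\begin{equation}\label{eq-recur}
X_{n,k}X_{n,1}=X_{n,k+1}+S_n(Z_{n,k-1})\qquad(k\ge1).
\end{equation}
To prove it, expand the left side as $n^{-(k+1)/2}\sum\gamma_{\bi'}\gamma_j$, summed over $\bi'\in D_{n,k}$ and $j\in I_n$. The terms in which $j$ does not occur in $\bi'$ give $X_{n,k+1}$. In every other term $\bi'=(i_1,\dots,i_l,j,i_{l+1},\dots,i_{k-1})$ for a unique $0\le l\le k-1$ and a unique $\bi\in D_{n,k-1}$ not containing $j$. By \eqref{eq-relations},
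\[
\gamma_{\bi'}\gamma_j=\eps(j,i_{l+1})\cdots\eps(j,i_{k-1})\,\gamma_\bi,
\]
and summing over $l$, $j$ and $\bi$ gives $S_n(Z_{n,k-1})$.

The randomness of the signs enters only through a uniform law of large numbers.

\begin{lem}\label{lem-lln}
For almost every $\eps$ we have
\begin{equation}\label{eq-lln}
\lim_{n\to\infty}\ \max_{\bi\in D_{n,k}}\abs{Z_{n,k}(\bi)-[k+1]_q}=0\qquad\text{for all }k\ge0.
\end{equation}
\end{lem}

\begin{proof}
Fix $k$ and let $n>k$. For a given $\bi$, the $n-k$ variables $W_j(\bi)$ involve disjoint sets of signs, so they are independent. Each has mean $[k+1]_q$ and modulus at most $k+1$. Applying \eqref{eq-hoeffding} to each of the at most $n^k$ tuples, we get
\[
\Prob\Big(\max_{\bi\in D_{n,k}}\abs{nZ_{n,k}(\bi)-(n-k)[k+1]_q}\ge n^{3/4}\Big)
\le 2n^k\exp\Big(-\frac{\sqrt n}{2(k+1)^2}\Big).
\]
The right side is summable in $n$. By the Borel--Cantelli lemma, almost surely the maximum in \eqref{eq-lln} is at most $n^{-1/4}+k(k+1)/n$ for all large $n$. Finally, there are only countably many $k$.
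\end{proof}

We can now prove the theorem.

\begin{thm}[Lee--Obata]\label{thm-main}
Let $-1\le q\le1$, and let the signs be independent with mean $q$ as in Section \ref{sec-signs}. For almost every $\eps$ and every fixed $k\ge1$ we have, as $n\to\infty$,
\begin{align*}
&(X_{n,1},\dots,X_{n,k},Y_{n,1},\dots,Y_{n,k-1})\\
&\qquad\dist\big(H^q_1(G_q),\dots,H^q_k(G_q),H^q_1(G_q),\dots,H^q_{k-1}(G_q)\big).
\end{align*}
\end{thm}

\begin{proof}
Fix $\eps$ satisfying \eqref{eq-lln}. Then all the sequences below belong to $\B$, and
\begin{equation}\label{eq-SZ}
S_n(Z_{n,j})\equiv[j+1]_qX_{n,j}\qquad(j\ge0).
\end{equation}
Hence $Y_{n,j}\equiv X_{n,j}$, and \eqref{eq-recur} becomes $X_{n,j+1}\equiv X_{n,j}X_{n,1}-[j]_qX_{n,j-1}$ for $j\ge1$. This is the recurrence \eqref{eq-hermite}, and $X_{n,0}=1$, so
\begin{equation}\label{eq-key}
Y_{n,j}\equiv X_{n,j}\equiv H^q_j(X_{n,1})\qquad(j\ge0).
\end{equation}
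Given a non-commutative polynomial $P$, expand the one-variable polynomial
\[
Q(x)=P\big(H^q_1(x),\dots,H^q_k(x),H^q_1(x),\dots,H^q_{k-1}(x)\big)
\]
as a finite sum $\sum_jc_jH^q_j(x)$. Using \eqref{eq-key} twice, we obtain
\[
P(X_{n,1},\dots,X_{n,k},Y_{n,1},\dots,Y_{n,k-1})\equiv Q(X_{n,1})\equiv\sum_jc_jX_{n,j}.
\]
By \eqref{eq-mean-X} and \eqref{eq-null}, the value of $\tau_n$ on the left side tends to $c_0$. By \eqref{eq-mean-H} we have $c_0=\varphi_q(Q(G_q))$, which is the required limit.
\end{proof}

Since $\tau_n$ is the normalized trace, the statement about graphs follows.

\begin{cor}
Let $-1\le q\le1$ and fix $k\ge1$. For almost every $\eps$, the eigenvalue distribution of the rescaled weighted adjacency matrix $X_{n,k}$ converges in moments to the distribution of $H^q_k(G_q)$.
\end{cor}

\begin{rem}
The following comments are not needed for the proof. We write $\norm{a}_p=\tau_n(\abs{a}^p)^{1/p}$ for $1\le p<\infty$.
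\begin{enumerate}
\item The case $k=1$ is Speicher's central limit theorem \cite{Sp92} for the single variable $n^{-1/2}\sum_i\gamma_i$. The case $q=1$ is the limit theorem of \cite{Ob12}.

\item Taking the adjoint of $S_n(f)$ reverses the tuples and conjugates $f$, so $\B$ and $\N$ are closed under adjoints. Thus $Y_{n,j}^*\equiv X_{n,j}$ under \eqref{eq-lln}, and the $Y_{n,j}^*$ may be added to the tuple in Theorem \ref{thm-main}. Also $\tau_n((a_n^*a_n)^m)\to0$ for all $(a_n)\in\N$ and $m\ge1$. So \eqref{eq-key} yields, almost surely and for every finite $p$,
\[
\norm{X_{n,j}-Y_{n,j}}_p\to0,\qquad\norm{X_{n,j}-H^q_j(X_{n,1})}_p\to0.
\]
The first of these is the limit obtained in \cite{LO12} from hypercontractivity.

\item In \cite{LO12} the signs are fixed so that $X_{n,1}\dist G_q$ and $\norm{X_{n,j}-Y_{n,j}}_p\to0$. For $q>-1$ our argument covers every such choice, and indeed every $\eps$ with $\norm{X_{n,j}-Y_{n,j}}_2\to0$ for all $j$. Simply enlarge $\N$ to the set of $(a_n)\in\B$ such that $\tau_n(a_nb_n)\to0$ for all $(b_n)\in\B$. This is an ideal because $\tau_n$ is a trace. By the Cauchy--Schwarz inequality and Lemma \ref{lem-count}, it contains every $(a_n)\in\B$ with $\norm{a_n}_2\to0$. Hence \eqref{eq-null} and \eqref{eq-SZ} still hold, and the proof is unchanged. For $q=-1$ all signs equal $-1$, and there is no choice to make.
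\end{enumerate}
\end{rem}

\end{document}
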